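# Adaptive matrix puncturing: the exact number of entries that PCA must read

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of a data matrix must be read before principal component analysis becomes possible, when each entry may be chosen in view of all previous ones. Let $X\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,I_p+\mu\mu^{\sf T})$ columns, with $\mu$ an isotropic Gaussian vector, $\|\mu\|^2\to\ell$ and $p/n\to c_0<\ell^2$. The answer is $(1+o(1))\,p^2/\ell^2$. Below this budget, whatever the adaptive rule and the computing power, the entries read are mutually contiguous with pure noise and no estimator correlates with $\mu$. Above it, plain subsampling succeeds. The lower bound follows from a general criterion: the signal stays hidden as long as the operator norm of the mask is subcritical, however the mask depends on the data. Adaptivity is nonetheless powerful away from the transition. We find the exact cost of any prescribed accuracy for large $\ell$, and it is smaller than that of every non-adaptive mask by a factor of at least $(2-o(1))\log\ell$.

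## 1. Introduction

When a data matrix is very large, or its entries are expensive to measure, the first cost of principal component analysis (PCA) is that of reading it. Couillet, Chatelain and Le Bihan (2021) proposed to cut costs by *puncturing*: the data $X$ and their Gram matrix are multiplied entrywise by independent Bernoulli masks. They located the phase transition of the resulting spectral method. When only the data are punctured, a spike of strength $\ell$ is found if the retained fraction of entries exceeds $\sqrt{c_0}/\ell$.

That threshold concerns one mask and one algorithm. The question behind it is how far puncturing can go at all. In particular, a procedure that reads entries one after the other can use what it has seen to decide where to look next.

Sharp lower bounds are known when the observation pattern is fixed in advance. For complete data, the spectral threshold of Baik, Ben Arous and Péché (2005) is the detection threshold under Gaussian or spherical priors (Onatski et al., 2013; Perry et al., 2018; Banks et al., 2018). Block noise profiles are treated by Behne and Reeves (2022) and Mergny et al. (2024), and clustering with missing data by Even (2026).

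Much less is known under adaptivity. Entry-query bounds for planted cliques and dense subgraphs are tight up to logarithmic factors (Rácz and Schiffer, 2020; Huleihel et al., 2024). Orders of magnitude are known for subspace learning from few coordinates (Gonen et al., 2016) and for PCA from matrix–vector products (Simchowitz et al., 2018). Basu et al. (2026) study exact community recovery under a query budget. We know of no earlier result locating the detection or weak recovery transition of a spiked matrix under adaptive entry queries.

The usual second moment method needs the mask to be independent of the signal, and its conclusion can fail otherwise. Suppose, for instance, that a query reveals an entry of the signal exactly with a small probability, and nothing otherwise. Fixed masks then face a percolation threshold. An adaptive exploration, by contrast, grows a macroscopic cluster from an arbitrarily small fraction of the entries of any supercritical matrix. We prove that Gaussian noise admits no such strategy.

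The article establishes three results.

1. For every adaptive rule whose mask has subcritical operator norm, the posterior of the signal is equivalent to an explicit centered Gaussian law, and the data read are contiguous to noise (Theorem 1).
2. The smallest fraction of entries allowing detection or weak recovery is exactly $c_0/\ell^2$, the square of the Bernoulli threshold. If the budget must be spread evenly over rows and columns, no adaptive rule improves on the Bernoulli threshold (Theorem 2).
3. For large $\ell$, a squared alignment $\zeta$ costs a fraction $(1+o(1))\frac{\zeta}{1-\zeta}\frac{c_0}{2\ell\log\ell}$ of the entries, and adaptivity is necessary to attain this cost (Theorem 3).

**Supplementary material.** Complete proofs follow the references.

## 2. The adaptive puncturing model

### 2.1 Abstract model

**Assumption 1 (Data model).** For each pair $\{a,b\}$ of distinct elements of $\{1,\dots,N\}$,
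$$Y_{ab}=\sqrt s\,x_ax_b+Z_{ab}\quad\text{under }\mathbb P,\qquad Y_{ab}=Z_{ab}\quad\text{under }\mathbb P_0,$$
where $x\sim\mathcal N(0,I_N)$ and the $Z_{ab}\sim\mathcal N(0,1)$ are independent.

**Assumption 2 (Puncturing rule).** A rule reads distinct entries $Y_{ab}$ one at a time. The next pair, and the decision to halt, are arbitrary measurable functions of the previous answers and of independent coins. The *transcript* $\mathcal T$ consists of the coins, pairs and answers. The *mask* $A\in\{0,1\}^{N\times N}$ is the adjacency matrix of the pairs read.

**Assumption 3 (Asymptotics).** We have $s\to0$ and $sN\le\log(1/s)$. At most $\kappa/s^2$ entries are read, for a constant $\kappa$.

Two sequences of laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. No test then separates them with vanishing errors.

### 2.2 PCA and the spiked Wigner matrix

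**Principal component analysis.** Let
$$X=\mu g^{\sf T}+Z\in\mathbb R^{p\times n},\qquad \mu=\sqrt{\ell/p}\;v,\qquad p/n\to c_0\in(0,\infty),$$
where $v$, $g$ and $Z$ have independent standard Gaussian entries and $\ell>0$ is fixed. This is the abstract model with $x=(v,g)$, $N=p+n$ and $s=\ell/p$, in which only row–column pairs may be read. If $S\in\{0,1\}^{p\times n}$ marks the entries read, then $\|A\|=\|S\|$. The *alignment* of a unit vector $\hat u$ is $\langle\hat u,\mu\rangle^2/\|\mu\|^2$.

**Spiked Wigner matrix.** Here all pairs may be read and $s=\lambda^2/N$, with $\lambda>0$ fixed. The alignment is $\langle \hat u,x\rangle^2/\|x\|^2$. Couillet et al. (2021) recover the spectral behavior of this model from heavily punctured kernels.

## 3. Main results

### 3.1 Limiting posterior behavior

**Theorem 1 (Gaussian equivalent for the posterior).** *Under Assumptions 1–3, suppose that the rule always ends with $s\|A\|\le\theta$, for a constant $\theta\in(0,1)$. Then there is a positive definite matrix $C$, computed from $\mathcal T$ and independent coins, with $\|C\|\le s^{-1/2}/\log(1/s)$, such that the following laws of $(\mathcal T,x)$ are mutually contiguous:*

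- *the true law $\mathbb P$;*
- *the law $\tilde{\mathbb P}$ in which $\mathcal T$ is drawn under $\mathbb P_0$ and then $x\sim\mathcal N(0,C)$.*

*In particular, the laws of $\mathcal T$ under $\mathbb P$ and $\mathbb P_0$ are mutually contiguous, and every unit vector $\hat x(\mathcal T)$ satisfies $\mathbb P(\langle\hat x,x\rangle^2\le s^{-1/2})\to1$.*

The hypothesis bears only on the final mask. Nothing is assumed about the number of rounds of adaptivity or the regularity of the mask. The matrix $C$ solves the differential equation (2) of the supplementary material, driven by the answers.

### 3.2 Phase transition

Say that a rule *fails* if its transcripts under $\mathbb P$ and $\mathbb P_0$ are mutually contiguous and every estimator has alignment $O(N^{-1/2})$ with probability tending to one. Say that it *succeeds* if some test has vanishing errors and some estimator has alignment bounded away from zero with probability tending to one.

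**Theorem 2 (Exact query complexity).** *Consider rules reading at most a fixed fraction $\varepsilon\in(0,1]$ of the entries.*

1. *For PCA, every rule fails if $\varepsilon<c_0/\ell^2$. If $\varepsilon>c_0/\ell^2$, reading $\lfloor\varepsilon n\rfloor$ columns succeeds.*
2. *For PCA, every rule reading at most a fraction $\varepsilon$ of each row and of each column fails if $\varepsilon<\sqrt{c_0}/\ell$.*
3. *For the spiked Wigner matrix, every rule fails if $\varepsilon<\lambda^{-4}$. If $\varepsilon>\lambda^{-4}$, reading a principal submatrix succeeds.*

**Remark 1 (Deterministic signals).** Couillet et al. (2021) allow any rank-one signal $P$ with $\|P\|^2/n\to\ell$ and a delocalized right singular vector. The matrix $\mu g^{\sf T}$ belongs to this class almost surely, so no rule succeeds on the whole class below $c_0/\ell^2$. Above this value, reading random columns does. Hence $c_0/\ell^2$ is also the worst-case threshold of their rank-one model.

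### 3.3 Small $\varepsilon$ limit

**Theorem 3 (Cost of a prescribed accuracy).** *In the PCA model, fix $c_0$ and $\beta>0$, and let $\varepsilon=\beta c_0/(2\ell\log\ell)$. Let $\zeta_n$ be the supremum of the expected alignment over all estimators and all rules reading at most $\varepsilon np$ entries. Then*
$$\lim_{\ell\to\infty}\liminf_{n\to\infty}\zeta_n=\lim_{\ell\to\infty}\limsup_{n\to\infty}\zeta_n=\frac{\beta}{1+\beta}.$$
*For masks independent of $X$, and any $\varepsilon$ and $\ell$, the expected alignment is at most $\varepsilon\ell/(c_0+\varepsilon\ell)+o(1)$.*

## 4. Practical consequences: the reading cost/performance trade-off

**Reaching the transition.** The budget should be concentrated on a submatrix. For $n=100p$ and $\ell=1$, Bernoulli puncturing needs $10\%$ of the entries, whereas $1\%$ is necessary and sufficient. For $n=p$ and $\ell=50$, the figures are $2\%$ and $0.04\%$. The lower bounds also cover any kernel, punctured or not, that is computed from the entries read.

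**Even masks.** If every sample and every feature must receive the same share of the budget, the Bernoulli mask already has the best possible threshold.

**Beyond the transition.** The optimal rule of Theorem 3 has three stages. It runs PCA on a small block, uses the result to screen other samples for unusually large scores, and reads only those samples in full. It requires a single eigenvector computation.

These statements charge for every entry inspected. Methods that see all entries before discarding some (Liao et al., 2021) save a different resource.

## 5. Concluding remarks

Adaptive puncturing can exploit a signal that has already been found, but it cannot find the signal sooner.

The lower bound uses the Gaussian law of both factors of the signal. We have not proved it for $\pm1$ class labels, so the threshold restricted to two-class mixtures remains open. The same holds for adaptive queries to the Gram matrix, whose noise entries are dependent, and for spikes growing polynomially with $p$.

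---

# Supplementary material

## A. Setting and notation

Put $T=\lfloor\kappa/s^2\rfloor$ and $L=\log^2(1/s)$, so that $sN\le\sqrt L$. Throughout, $s$ is small enough, and $K$ denotes constants depending only on $\theta$ and $\kappa$.

We reveal the answers in continuous time. If the $j$-th pair is $\{a,b\}$, a scalar path $W$ runs during $(j-1,j]$ as a Brownian motion, with drift $\sqrt s\,x_ax_b$ under $\mathbb P$ and no drift under $\mathbb P_0$. Its increment is $Y_{ab}$. This only adds independent Brownian bridges to the transcript. Let $\mathcal F_t$ be generated by $W$ up to time $t$ and the coins.

Inside time integrals, $\{a,b\}$ always denotes the pair being read. Set $E_t=e_ae_b^{\sf T}+e_be_a^{\sf T}$ and $A_t=\int_0^tE\,d\tau$. After the rule halts, $E_t$, the drift of $W$ and all integrands involving $\{a,b\}$ are zero. Each pair is read at most once, so
$$0\le (A_t)_{ij}\le1,\qquad\|sA_t\|\le\theta,\qquad\|s(A_t-A_r)\|_F^2\le2s^2(t-r).\tag{1}$$
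By *$m$ windows* we mean a partition of $[0,T]$ into $m$ intervals with integer endpoints and lengths at most $2T/m$. Within a window, $\|s(A_t-A_r)\|_F\le\eta_m:=2\sqrt{\kappa/m}$.

For a scalar or matrix path $M$, let $M^*$ be the entrywise supremum of $|M_t|$ over time, and $\langle M\rangle$ the entrywise quadratic variation. Let $\|M\|_4$ be the entrywise $\ell^4$ norm, and
$$|M|_\odot=\|M\odot M\|^{1/2}=\sup_{u,w\ge0,\ \|u\|=\|w\|=1}\Big(\sum_{i,j}u_iw_jM_{ij}^2\Big)^{1/2}.$$
This is a norm, increasing in each $|M_{ij}|$, with $|I|_\odot=1$ and $|M|_\odot\le\|M\|_4$.

## B. Proofs

### B.1 Rationale

We compare the posterior with $\mathcal N(0,C_t)$, where
$$dC_t=\sqrt s\;C_tE_tC_t\,dW_t,\qquad C_0=I.\tag{2}$$
Itô's formula gives
$$d(C^{-1})=-\sqrt sE\,dW+sECE\,dt,\qquad d\log\det C=2\sqrt sC_{ab}\,dW-s(C_{ab}^2+C_{aa}C_{bb})\,dt.\tag{3}$$
In particular, $C$ stays positive definite as long as it is bounded. The main work is the following statement about pure noise.

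**Proposition 1.** *There is $K_0=K_0(\theta,\kappa)$ such that, with $\mathbb P_0$-probability tending to one, (2) has a solution on $[0,T]$ and*
$$\|(C-I)^*\|_4^4<K_0,\qquad\sum_i\big((C_{ii}-1)^*\big)^2<K_0,\qquad\sup_t\|C_t\|<s^{-1/2}L^{-4}.\tag{4}$$

The rule may read each pair at the moment most favorable to it. All our norms therefore take the supremum over time *before* summing over indices. Steps 1 and 2 show that the terms of a series for $C$ decay geometrically. Steps 3 and 4 sum the series in $\ell^4$, where a short window acts as a contraction by (1). Step 5 transfers the result to $\mathbb P$.

Stochastic calculus in the disorder goes back to Comets and Neveu (1995); see also Adhikari et al. (2021) and the stochastic localization of Eldan (2013). For independent disorder, the approximation of a Gibbs covariance by a resolvent appears in El Alaoui and Gaitonde (2024). Step 1 uses the Rademacher–Menshov dyadic argument, and Step 3 uses pathwise martingale inequalities in the manner of Acciaio et al. (2013) and Beiglböck and Siorpaes (2015).

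### B.2 Proof of Theorem 1

Steps 1–4 take place under $\mathbb P_0$.

#### Step 1: an envelope norm

For a $d_1\times d_2$ martingale $M=\int U\,dW$, put $v(M)=\max(\|\int UU^{\sf T}dt\|,\|\int U^{\sf T}U\,dt\|)$. The matrix Freedman inequality (Tropp, 2011; Bacry et al., 2018) reads, for continuous paths,
$$\mathbb P_0\big(\sup_t\|M_t\|\ge u,\ v(M)\le\sigma^2\big)\le(d_1+d_2)e^{-u^2/(2\sigma^2)}.$$
Indeed, after symmetric dilation, $\operatorname{tr}\exp(\lambda M_t-\frac{\lambda^2}2\int_0^tU^2)$ is a supermartingale. Take a union bound over $\sigma^2=2^js^{100}$. If $d_1,d_2$ are polynomial in $1/s$, then outside an event of probability smaller than any power of $s$,
$$v(M)\le s^{-100}\ \Longrightarrow\ \sup_t\|M_t\|^2\le L\,(v(M)+s^{100}).\tag{5}$$
Steps 1–3 apply (5) to polynomially many prescribed martingales. We work on the event $\mathcal G$ where it holds for all of them, and $\mathbb P_0(\mathcal G)\to1$.

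Let $\mathcal D$ be the family of dyadic subintervals of $[0,T]$, down to the first generation of length at most $s^{20}$. There are at most $L-1$ generations and $s^{-23}$ intervals. Write $\Delta_J$ for the increment over $J$. Each $[0,t]$ is a union of at most one interval per generation and a piece of a finest interval. So a vector path $\xi$ with $\xi_0=0$ satisfies
$$\xi_t\xi_t^{\sf T}\preceq L\Big(\sum_{J\in\mathcal D}\Delta_J\xi\,\Delta_J\xi^{\sf T}+\omega^2I\Big),\tag{6}$$
where $\omega$ bounds its oscillation on the finest intervals.

An *envelope* of an $N\times N$ path $M$ is a family of matrices $(G_a)_{a\le N}$ with $(M_te_a)(M_te_a)^{\sf T}\preceq G_a$ for all $a$ and $t$. Let $\|M\|_{\rm e}$ be the minimum of $\|\sum_aG_a\|^{1/2}$ over envelopes. This is a norm, because $(u+w)(u+w)^{\sf T}\preceq(1+\lambda)uu^{\sf T}+(1+\lambda^{-1})ww^{\sf T}$ for all $\lambda>0$. It dominates $\sup_t\|M_t\|$.

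**Lemma 1.** *Suppose that $U,V,M,M'$ have operator norms at most $1/s$ at all times, and that $M,M'$ are symmetric. On $\mathcal G$,*
$$\Big\|\int U\,dW\Big\|_{\rm e}\le L^2\,v\Big(\int U\,dW\Big)^{1/2}+s^5,\tag{7}$$
$$\Big\|\int UV^{\sf T}dt\Big\|_{\rm e}\le L\,\Big\|\int_0^TUU^{\sf T}dt\Big\|^{1/2}\Big\|\int_0^TVV^{\sf T}dt\Big\|^{1/2}+s^5,\tag{8}$$
$$\Big\|\int sMEM'\,dt\Big\|_{\rm e}\le L^2\|M\|_{\rm e}\|M'\|_{\rm e}+s^5.\tag{9}$$

*Proof.* Let $\Phi$ be the path in (7) or (8), and apply (6) to its columns. We have $\omega\le s^8$, by (5) in the first case and trivially in the second. It remains to bound $\sum_J\Delta_J\Phi\,\Delta_J\Phi^{\sf T}$ over one generation.

For (7), concatenate horizontally the martingales $\int 1_JU\,dW$. The intervals are disjoint, so the result has $v\le v(\Phi)$. By (5), the sum has norm at most $L(v(\Phi)+s^{100})$.

For (8), Cauchy–Schwarz gives $\Delta_J\Phi\,\Delta_J\Phi^{\sf T}\preceq\|\int_0^TVV^{\sf T}\|\int_JUU^{\sf T}$, which we sum over $J$.

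For (9), apply (8) with $U=\sqrt sME$ and $V=\sqrt sM'E^2$, noting that $E^3=E$. Each index is active for a total time at most $N$, so $\|\int sME^2M\,dt\|\le sN\|M\|_{\rm e}^2$. ∎

#### Step 2: the terms of the series

Let $k_*=\lfloor\sqrt{\log(1/s)}\rfloor$. For $k\le k_*$, define symmetric matrices by $C^{(0)}=I$ and
$$C^{(k)}_t=\sqrt s\sum_{j+l=k-1}\int_0^tC^{(j)}EC^{(l)}\,dW.$$
Write $\alpha\prec\alpha'$ if $\alpha\le L^{Kk_*}\alpha'$ on $\mathcal G$. Note that $L^{Kk_*}=s^{-o(1)}$. Put $\rho_k=\max_i\sum_a(C^{(k)*}_{ia})^2$.

**Lemma 2.** *For $k\le k_*$, we have $\rho_k\prec1$ and $\|C^{(k)}\|_{\rm e}\prec1$. For $k\ge1$, all entries of $\langle C^{(k)}\rangle$ are $\prec s$ and all entries of $C^{(k)*}$ are $\prec\sqrt s$. Moreover, on $\mathcal G$,*
$$\sup_t|C^{(k)}_t|_\odot\le2\theta^{k/2}.\tag{10}$$

*Proof.* Let $c_a^{(j)}$ be column $a$ of $C^{(j)}$. The integrand of $C^{(k)}$ is a sum of $2k$ terms $\sqrt s\,c_a^{(j)}c_b^{(l)\sf T}$ and $\sqrt s\,c_b^{(j)}c_a^{(l)\sf T}$. By Cauchy–Schwarz and (1),
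$$\langle C^{(k)}_{ii'}\rangle\le2ks\sum_{j+l=k-1}\rho_j\rho_l,\qquad v(C^{(k)})\le2k\,sN\sum_{j+l=k-1}\|C^{(j)}\|_{\rm e}^2\,\rho_l.$$
By (5) and (7), the numbers $u_k=\max(1,\rho_k,\|C^{(k)}\|_{\rm e}^2)$ satisfy $u_0=1$ and $u_k\le L^6\max_{j+l=k-1}u_ju_l$. Hence $u_k\le L^{6k}$. The same induction checks the size conditions of (5) and Lemma 1. This proves everything but (10).

Let $G_a$ be the sum over $k\le k_*$ of optimal envelopes, and $G=\sum_aG_a$. Then $\|G\odot G\|\le\|G\|^2\prec1$. Below, $c_a,c'_a,\dots$ stand for column $a$ of any of the $C^{(k)}_t$. By Schur's product theorem,
$$(c_a\odot c'_b)(c_a\odot c'_b)^{\sf T}\preceq G_a\odot G_b.\tag{11}$$

Set $\chi^{k,k'}=C^{(k)}\odot C^{(k')}$. Itô's formula gives
$$d\chi^{k,k'}=s\sum_{\substack{j+l=k-1\\ j'+l'=k'-1}}\chi^{j,j'}E\,\chi^{l,l'}\,dt+d\mathcal E^{k,k'},\tag{12}$$
where $\mathcal E^{k,k'}$ has two parts.

The first part consists of at most $2k_*^2$ terms $\int s(c_a\odot c'_b)(c''_b\odot c'''_a)^{\sf T}dt$. By (1) and (11), $\int s(c_a\odot c'_b)(c_a\odot c'_b)^{\sf T}dt\preceq s\,G\odot G$. By (8), this part has envelope norm $\prec s$.

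The second part is the symmetric martingale $\int C^{(k)}\odot dC^{(k')}+C^{(k')}\odot dC^{(k)}$. Its integrand is a sum of at most $4k_*$ terms of the type $U=\sqrt s\,\operatorname{diag}(c_a)\,C^{(k)}\operatorname{diag}(c'_b)$. For each of them,
$$UU^{\sf T}=s\sum_i(c'_b)_i^2\,(c_a\odot c^{(k)}_i)(c_a\odot c^{(k)}_i)^{\sf T},\qquad\text{so}\qquad\int UU^{\sf T}dt\preceq s\max_l\rho_l\;G\odot G.$$
With (7), we conclude that $\|\mathcal E^{k,k'}\|_{\rm e}\prec\sqrt s$.

The paths $\Pi^{k,k'}=1_{k=k'}(sA_t)^k$ solve (12) without $\mathcal E$, with the same initial values. Let
$$w_r=\max_{k+k'=r}\big(\|\Pi^{k,k'}\|_{\rm e}+s^{-1/3}\|\chi^{k,k'}-\Pi^{k,k'}\|_{\rm e}\big).$$
Then $w_0,w_1\le1$. Subtracting the two systems and using (9) gives $w_r\le1+L^3\max_{r_1+r_2=r-2}w_{r_1}w_{r_2}$, so $w_r\le L^{2r}$. Therefore $\|\chi^{k,k}_t\|\le\theta^k+s^{1/4}\le4\theta^k$, which is (10). ∎

#### Step 3: summing the series

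Consider $M=\sqrt s\int UEV\,dW$ over an interval $[r,r']$, with $U,V$ symmetric and suprema taken over that interval. Entrywise,
$$\langle M\rangle\le2\,(U^*\odot U^*)\;s(A_{r'}-A_r)\;(V^*\odot V^*).$$
With $\eta=\|s(A_{r'}-A_r)\|_F$ and entrywise square roots, it follows that
$$\|\langle M\rangle^{1/2}\|_4\le\sqrt{2\eta}\,|U^*|_\odot|V^*|_\odot,\qquad(\operatorname{tr}\langle M\rangle)^{1/2}\le\sqrt{2\eta}\,\|U^*\|_4|V^*|_\odot.\tag{13}$$
In the second bound, $U$ and $V$ may be exchanged, and the left side vanishes if $U=V=I$. Both left sides are subadditive in $M$.

A scalar continuous local martingale $\xi$ with $\xi_0=0$ satisfies, path by path,
$$(\xi^*)^4\le576\langle\xi\rangle^2+\int\big(32\xi^3-16(\xi^*)^2\xi\big)d\xi,\qquad\bar\xi^{\,2}\le4\langle\xi\rangle+\int(8\xi-4\bar\xi)\,d\xi,\tag{14}$$
where $\xi^*$ and $\bar\xi$ are the running maxima of $|\xi|$ and $\xi$.

For the first inequality, note that $d\big((\xi^*)^2\xi^2-\frac12(\xi^*)^4\big)=(\xi^*)^2(2\xi\,d\xi+d\langle\xi\rangle)$. This gives $(\xi^*)^4\le4\xi^4-8\int(\xi^*)^2\xi\,d\xi$. Now insert $\xi^4\le4\int\xi^3d\xi+6(\xi^*)^2\langle\xi\rangle$ and $24(\xi^*)^2\langle\xi\rangle\le\frac12(\xi^*)^4+288\langle\xi\rangle^2$. For the second, apply Itô's formula to the right side of $\bar\xi^{\,2}\le2\xi^2+2(\bar\xi-\xi)^2$.

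**Lemma 3.** *Let $z=\theta^{-1/4}>1$ and $\hat C=\sum_{k\le k_*}C^{(k)}$. There is $m=m(\theta,\kappa)$ such that, on $\mathcal G$,*
$$\sum_{k=1}^{k_*}z^k\|C^{(k)*}\|_4\le m,\qquad\sum_i\big((\hat C_{ii}-1)^*\big)^2\le K.$$

*Proof.* We sum (14) over entries, and first show that the stochastic integrals are negligible. They have the form $\int\sum_{i,j}h_{ij}\,dC^{(k)}_{ij}$ with $h_0=0$. There are two cases.

- (a) $h_{ij}$ is the cubic integrand in (14), where $\xi$ is the increment of $C^{(k)}_{ij}$ inside one window. We extend $h$ by constants outside the window.
- (b) $h$ is diagonal, and $h_{ii}$ is the linear integrand in (14) for $\xi=\pm(\hat C_{ii}-1)$.

Apply (5) on each dyadic interval. The squared oscillations of an entry of $C^{(k)}$ then sum over $\mathcal D$ to $\prec s$, and are $\prec s^{20}$ on the finest intervals. Thus $\sum_{J\in\mathcal D}\|\Delta_Jh\|_F^2$ is $\prec N^2s^3\prec s$ in case (a), and $\prec Ns\prec1$ in case (b). By (6) and (1),
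$$s\int(c_a^{\sf T}h\,c'_b)^2dt\le sL\sum_{J\in\mathcal D}\sum_{a,b}\operatorname{tr}(\Delta_Jh^{\sf T}G_a\,\Delta_Jh\,G_b)+s^5\le sL\|G\|^2\sum_{J\in\mathcal D}\|\Delta_Jh\|_F^2+s^5.$$
By (5), the stochastic integrals are $\prec s$ in case (a) and $\prec\sqrt s$ in case (b).

Fix one of $m$ windows, $[r,r']$, and put $d_k=\big\|\sup_{r\le t\le r'}|C^{(k)}_t-C^{(k)}_r|\big\|_4$, so that $d_0=0$. By (10), (13) and (14),
$$d_k\le5\sqrt{2\eta_m}\sum_{j+l=k-1}(2\theta^{j/2}+d_j)(2\theta^{l/2}+d_l)+s^{1/5}.$$
Let $\alpha=2/(1-\theta^{1/4})$ and $\sigma_k=\sum_{j\le k}z^jd_j$. Uniformly in $k\le k_*$,
$$\sigma_k\le5z\sqrt{2\eta_m}\,(\alpha+\sigma_{k-1})^2+o(1).$$
Choose $m$ such that $5z\sqrt{2\eta_m}(\alpha+1)^2\le\frac12$. By induction $\sigma_k\le1$, and summing over the windows proves the first claim.

The second bound in (13) now gives $\operatorname{tr}\langle\hat C\rangle\le K$ on $[0,T]$. The second inequality in (14) proves the second claim. ∎

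#### Step 4: the remainder, and proof of Proposition 1

The remainder $R=C-\hat C$ satisfies $R_0=0$ and
$$dR=\sqrt s\,\Big(REC+\hat CER+\sum_{j,l\le k_*,\ j+l\ge k_*}C^{(j)}EC^{(l)}\Big)dW.$$
Stop all processes when $\|R^*\|_4$ reaches $1$ or $\sum_{k=1}^{k_*}z^k\|C^{(k)*}\|_4$ reaches $m+1$. Until then, $C$ exists, both $|C^*|_\odot$ and $|\hat C^*|_\odot$ are at most $m+3$, and
$$\sum_{j,l\le k_*,\ j+l\ge k_*}|C^{(j)*}|_\odot|C^{(l)*}|_\odot\le(m+2)^2z^{-k_*}.$$

Let $f(t)=(\mathbb E_0\|R^*_t\|_4^4)^{1/4}\le1$ for the stopped process. Take expectations in (14) and use (13). For each of $m'$ windows $[r,r']$, this gives
$$f(r')\le f(r)+5\sqrt{2\eta_{m'}}\,\big(2(m+3)f(r')+(m+2)^2z^{-k_*}\big).$$
For a large enough constant $m'$, we obtain $f(r')\le2f(r)+Kz^{-k_*}$, and so $f(T)\le Kz^{-k_*}$. The second bound in (13) and Doob's inequality then give $\mathbb E_0\sum_i(R^*_{ii})^2\le Kz^{-2k_*}$.

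By Markov's inequality and Lemma 3, with probability tending to one, no stopping occurs, $\|R^*\|_4\le z^{-k_*/2}$ and $\sum_i(R^*_{ii})^2\le1$. This gives the first two bounds in (4). Finally,
$$\|C_t\|\le\|\hat C\|_{\rm e}+\|R_t\|_F\le s^{-o(1)}+\sqrt N\,z^{-k_*/2}<s^{-1/2}L^{-4},$$
because $z^{k_*/2}$ exceeds every fixed power of $L$. ∎

#### Step 5: from noise to signal

Let $\vartheta$ be the first time at which one of the bounds (4), with running suprema, fails. It is an $\mathcal F_t$-stopping time. Until the last paragraph of this step, we halt the rule at $\vartheta$. Then (1) remains true, and (4) holds on every path with non-strict inequalities.

Define $\tilde{\mathbb P}_t$ by drawing the observations up to time $t$ under $\mathbb P_0$, and then $x\sim\mathcal N(0,C_t)$. Given $x$, the log-likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is $\sqrt s\int x_ax_b\,dW-\frac s2\int x_a^2x_b^2\,d\tau$. The evolution of the density of $\mathcal N(0,C_t)$ follows from (3). Combining the two, $d\mathbb P/d\tilde{\mathbb P}_t=e^{\Lambda_t}$ on $\sigma(x)\vee\mathcal F_t$, where
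$$\Lambda_t=\sqrt s\int_0^tC_{ab}\,dW-\frac s2\int_0^t\big[(x_a^2-C_{aa})(x_b^2-C_{bb})-2C_{ab}x_ax_b+C_{ab}^2\big]d\tau.\tag{15}$$

**Lemma 4.** *The variable $\Lambda_T$ is tight under $\tilde{\mathbb P}_T$. There is a constant $m''$ such that, whenever $r\le t$ lie in one of $m''$ windows,*
$$\tilde{\mathbb P}_t(|\Lambda_t-\Lambda_r|>u)\le Ke^{-4u}\qquad(0\le u\le L).\tag{16}$$

*Proof.* Take any $r\le t$. Put $B=s(A_t-A_r)$, $\eta=\|B\|_F$ and $\chi=C_t\odot C_t$. By (4), $\|\chi\|\le K$. Let $y_a=x_a^2-C_{aa}(t)$ and $\delta_a(\tau)=C_{aa}(t)-C_{aa}(\tau)$, and let colons denote Wick products for $\mathcal N(0,C_t)$. The bracket in (15) at time $\tau$ equals
$$:\!x_a^2x_b^2\!:\;+\;\delta_ay_b+\delta_by_a+\big(4C_{ab}(t)-2C_{ab}(\tau)\big):\!x_ax_b\!:\;+\;\delta_a\delta_b+2C_{ab}(t)^2-2C_{ab}(t)C_{ab}(\tau)+C_{ab}(\tau)^2.$$
We treat the degrees in $x$ separately.

*Degree zero.* By (1) and (4), $s\int(C^*_{ab})^2d\tau\le\|sA_T\|_F\|(C-I)^*\|_4^2\le K$ and $s\int|\delta_a\delta_b|\,d\tau\le K$. So the $\mathcal F_t$-measurable part of $\Lambda_t-\Lambda_r$ is a bounded variable plus a $\mathbb P_0$-martingale with bounded quadratic variation. Its tail is at most $Ke^{-8u}$.

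*Degree two.* Condition on $\mathcal F_t$. The diagonal terms form $\sum_b\beta_by_b$ with $\|\beta\|\le K\eta$, of variance $2\beta^{\sf T}\chi\beta\le K\eta^2$. The other terms form $\sum_{a,b}\Gamma_{ab}:\!x_ax_b\!:$ with $|\Gamma_{ab}|\le2B_{ab}C^*_{ab}$. Hence $\|\Gamma\|_F^2\le Ks$, and their variance is at most $2\|C_t\|^2\|\Gamma\|_F^2=o(1)$. By hypercontractivity, the degree-two part has $L^q$ norm at most $(K\eta+o(1))q$ for $q\ge2$.

*Degree four.* Let $\gamma_a=C_t^{1/2}e_a$. Up to a constant factor, this part is the Gaussian chaos with tensor
$$\mathsf H=\sum_{a,b}B_{ab}\,\gamma_a\otimes\gamma_a\otimes\gamma_b\otimes\gamma_b.$$
We use Latała's moment inequality (Latała, 2006; for general polynomials, Adamczak and Wolff, 2015). It bounds the $L^q$ norm by a universal multiple of $\sum_{\mathcal P}q^{|\mathcal P|/2}\|\mathsf H\|_{\mathcal P}$. Here $\mathcal P$ ranges over partitions of the four indices, and $\|\mathsf H\|_{\mathcal P}$ is the largest pairing of $\mathsf H$ with a product of tensors of unit Euclidean norm, one per block. These norms decrease when $\mathcal P$ is refined.

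For one block, $\|\mathsf H\|_{\mathcal P}^2=\operatorname{tr}(B\chi B\chi)\le K\eta^2$. For three blocks, take $\|U\|_F=\|w\|=\|w'\|=1$. The two possible types of pairing satisfy
$$\Big|\sum_{a,b}B_{ab}\,(\gamma_a^{\sf T}U\gamma_a)\langle\gamma_b,w\rangle\langle\gamma_b,w'\rangle\Big|\le s\sqrt N\,\|\chi\|^{1/2}\|C_t\|,$$
$$\Big|\sum_{a,b}B_{ab}\,(\gamma_a^{\sf T}U\gamma_b)\langle\gamma_a,w\rangle\langle\gamma_b,w'\rangle\Big|\le s\|C_t\|^2.$$
Both are at most $L^{-3}$ by (4). The $L^q$ norm is therefore at most $K(\eta q+L^{-3}q^2)$.

Taking $r=0$, $t=T$ and $q=2$ proves tightness. Within a window, $\eta\le\eta_{m''}$. For $m''$ large, $1\le u\le L$ and $q=8u$, the parts of positive degree have total $L^q$ norm at most $u/e$. Their sum thus exceeds $u$ in absolute value with probability at most $e^{-8u}$. Adding the degree-zero part gives (16). ∎

We now show that $\Lambda_T$ is tight under $\mathbb P$. Let $0=t_0<\dots<t_{m''}=T$ delimit the windows, and put $u_j=3^j\log(1/s)$.

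With $\mathbb P$-probability tending to one, $\max_a|x_a|\le\log(1/s)$. The entries of $C$ are bounded, so by (15) and a Gaussian tail bound, with probability tending to one $\Lambda$ moves by at most $1$ between any two consecutive integer times.

On this event, suppose there is an integer $t$, in some window $(t_{j-1},t_j]$, with $|\Lambda_t|>u_j$. Take the first one. Then $\Lambda_t\le u_j+1$ and $|\Lambda_t-\Lambda_{t_{j-1}}|>2u_j/3$. For a fixed $t$, the change of measure and (16) show that these two inequalities have joint $\mathbb P$-probability at most
$$e^{u_j+1}\,Ke^{-8u_j/3}\le Ks^5.$$
There are at most $\kappa/s^2$ values of $t$. Hence, with $\mathbb P$-probability tending to one, all the increments $D_j=|\Lambda_{t_j}-\Lambda_{t_{j-1}}|$ are at most $2u_{m''}\le L$.

Next, for fixed $w$ and $u$, (16) gives
$$\mathbb P(\Lambda_{t_{j-1}}\le w,\ u<D_j\le L)\le e^w\,\tilde{\mathbb E}_{t_j}\big[e^{D_j}1_{u<D_j\le L}\big]\le Ke^{w-3u}.$$
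By induction on $j$, each $\Lambda_{t_j}$ is tight under $\mathbb P$. The log-likelihood ratio $\Lambda_T$ is thus tight under both laws, so $\mathbb P$ and $\tilde{\mathbb P}_T$ are mutually contiguous for the halted rule.

By Proposition 1, $\mathbb P_0(\vartheta\le T)\to0$. By the contiguity just proved, $\mathbb P(\vartheta\le T)\to0$ too. On $\{\vartheta>T\}$, the halted and original rules coincide. This proves mutual contiguity for the original rule, with $C=C_{\vartheta\wedge T}$. Finally, $\tilde{\mathbb E}\langle\hat x,x\rangle^2\le s^{-1/2}L^{-4}$, and the last assertion of Theorem 1 follows from Markov's inequality and contiguity. ∎

### B.3 Proof of Theorem 2

In both models, $sN$ converges to a positive constant, so Assumption 3 holds. The three failure statements follow from Theorem 1 and the following bounds.

1. Since $\|S\|\le\|S\|_F\le\sqrt{\varepsilon np}$, we have $s\|A\|\le\ell\sqrt{\varepsilon/c_0}+o(1)$.
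2. The norm $\|S\|$ is at most the geometric mean of the largest row sum and the largest column sum. So $s\|A\|\le\varepsilon\ell/\sqrt{c_0}+o(1)$.
3. Since $\|A\|\le\|A\|_F\le\sqrt\varepsilon N$, we have $s\|A\|\le\lambda^2\sqrt\varepsilon$.

For success we use the spectral transitions of Benaych-Georges and Nadakuditi (2011, 2012). In the PCA model with dimension-to-sample ratio $c$ and $\ell^2>c$, the top sample covariance eigenvalue tends to $(1+\ell)(1+c/\ell)$. This exceeds its null limit $(1+\sqrt c)^2$. The alignment of the top eigenvector tends to
$$\frac{\ell^2-c}{\ell(\ell+c)}.\tag{17}$$
Reading $\lfloor\varepsilon n\rfloor$ columns gives $c=c_0/\varepsilon$, which completes item 1.

A normalized spiked Wigner matrix of strength $\lambda'>1$ has limiting top eigenvalue $\lambda'+1/\lambda'$, against $2$ under the null, and limiting alignment $1-\lambda'^{-2}$. A principal submatrix of size $\lfloor\sqrt\varepsilon N\rfloor$ has $\lambda'=\lambda\varepsilon^{1/4}$, and its missing diagonal is negligible in operator norm. Padding its top eigenvector with zeros gives alignment $\sqrt\varepsilon(1-\lambda'^{-2})>0$, which completes item 3. ∎

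### B.4 Proof of Theorem 3

Write $\varphi(b)=b/(1+b)$.

**Upper bounds.** Reveal $g$ to the estimator. The choices of the rule do not enter the likelihood. So, given $g$ and $\mathcal T$, the $v_a$ are independent Gaussians with variances $1/(1+b_a)$, where $b_a=s\sum_iS_{ai}g_i^2$. For any unit estimator $\hat u$, Jensen's inequality gives
$$\mathbb E\langle\hat u,v\rangle^2\le1+\mathbb E\big\|\mathbb E[v\mid g,\mathcal T]\big\|^2=1+\sum_a\mathbb E\varphi(b_a)\le1+p\,\varphi(\bar b),\qquad\bar b=\frac1p\sum_a\mathbb Eb_a.$$
Since $\|v\|^2/p\to1$, the expected alignment is at most $\varphi(\bar b)+o(1)$.

If $S$ is independent of $X$, then $\bar b\le\varepsilon\ell/c_0+o(1)$, as claimed. In general, put $\tau=2\log(1/\varepsilon)$. Then
$$\sum_{a,i}S_{ai}g_i^2\le\tau\varepsilon np+p\sum_i(g_i^2-\tau)_+,\qquad\mathbb E(g_i^2-\tau)_+\le2e^{-\tau/2}=2\varepsilon.$$
Hence $\limsup_n\bar b\le(\tau+2)\varepsilon\ell/c_0$, which tends to $\beta$ as $\ell\to\infty$.

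**A matching rule.** Fix $\delta\in(0,1)$, take $\ell$ large, and set
$$h=\sqrt{\log\ell},\qquad n_1=\lfloor hp/\ell\rfloor,\qquad n_2=\lfloor p/\log^2\ell\rfloor,\qquad n_3=\lfloor(1-\delta)\varepsilon n\rfloor.$$

1. Read an $n_1\times n_1$ block. The restriction $\mu'$ of $\mu$ to its rows satisfies $\|\mu'\|^2\to h$. By (17), the top left singular vector $w$ of the block satisfies $\langle w,\mu'\rangle^2\to h-1$.
2. Read $n_2$ new columns on the same rows, and project them on $w$. Given $w$ and $\mu$, the projections $\xi_i=\langle w,\mu'\rangle g_i+\mathcal N(0,1)$ are independent. Their squared correlation with $g_i$ tends to $1-1/h$.
3. Select the $n_3$ columns with the largest $\xi_i$ and read them on the other $p-n_1$ rows. Output the normalized sum of these vectors, padded with zeros.

The first two stages cost $n_1^2+n_1n_2\le\delta\varepsilon np$ for large $\ell$, so the budget is respected.

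Let $\alpha=\lim n_3/n_2$, so that $\log(1/\alpha)\sim\log\ell$. The mean of a standard Gaussian above its upper $\alpha$-quantile is asymptotic to $\sqrt{2\log(1/\alpha)}$. By the law of large numbers, the average $\bar g$ of the selected $g_i$ therefore satisfies $\lim_n\bar g^2=(2+o_\ell(1))\log\ell$.

The noise read in stage 3 is independent of the selection. On the rows of that stage, the sum divided by $\sqrt{n_3}$ is thus $\sqrt{sn_3}\,\bar g\,v$ plus independent standard Gaussian noise. Its alignment tends in probability to
$$(1-h/\ell)\,\varphi\big(\lim_nsn_3\bar g^2\big)=\varphi\big((1-\delta)\beta\big)+o_\ell(1).$$
Letting $\ell\to\infty$ and then $\delta\to0$ completes the proof. ∎
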